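# A SHORT PROOF OF THE ASYMPTOTIC OPTIMALITY OF CROSS VALIDATION IN KERNEL REGRESSION

Claude

*Autonomous unpublished manuscript*

A short proof is given of the theorem of Härdle and Marron (1985) that the cross-validated bandwidth of a multivariate kernel regression estimator is almost surely asymptotically optimal for averaged, integrated and conditional mean integrated squared error. Their Hölder, moment, support and bandwidth conditions are retained. Their tacit requirement that the error variance not vanish almost everywhere on the weighted region is made explicit, and an example shows that it cannot be omitted. The only tools are the inequalities of Bernstein and Whittle.

*Key words and phrases.* Kernel regression, bandwidth selection, cross validation, random design, quadratic forms.

## 1. Introduction.

Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ be independent observations from one distribution on $\mathbb R^d\times\mathbb R$. Write $f$ for the density of $X$, and $m(x)$ and $\sigma^2(x)$ for the mean and variance of $Y$ given $X=x$. With kernel $K$ and bandwidth $h$, the estimator of $m$ due to Nadaraya (1964) and Watson (1964) is

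$$\hat m_h(x)=\sum_{i=1}^n K\Big(\frac{x-X_i}{h}\Big)Y_i\Big/\sum_{i=1}^n K\Big(\frac{x-X_i}{h}\Big).$$

Given a weight function $w\ge0$, its accuracy may be measured by any of

$$d_A(h)=n^{-1}\sum_{j=1}^n[\hat m_h(X_j)-m(X_j)]^2w(X_j),$$

$$d_I(h)=\int(\hat m_h-m)^2wf,\qquad d_C(h)=E[d_I(h)\mid X_1,\dots,X_n].$$

Let $\hat m_{h,j}$ be the estimator computed without observation $j$. Cross validation selects a minimizer $\hat h$, over an interval $H_n$, of

$$CV(h)=n^{-1}\sum_{j=1}^n[Y_j-\hat m_{h,j}(X_j)]^2w(X_j).$$

Points where $w=0$ are omitted from all such sums and integrals. In the terminology of Shibata (1981), as adapted by Härdle and Marron (1985), $\hat h$ is *asymptotically optimal* for a distance $D$ if

$$D(\hat h)\Big/\inf_{h\in H_n}D(h)\to1\quad\text{a.s.}\tag{1.1}$$

Härdle and Marron established (1.1) for all three distances. They begin by removing the random denominator of $\hat m_h$, which turns the losses into double and triple sums over the sample. Nine distances are then compared. The central comparisons, their (5.2) and Lemma 2, rest on a separate paper, Marron and Härdle (1986). A further calculation of high moments handles the cross term in $CV$.

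The proof below keeps the denominator and conditions on the design. It has two steps.

1. The conditional mean squared error at a point, with or without deletion, is uniformly close to one nonrandom function. The reason is that Hölder continuity of $m$ makes the random part of the conditional bias smaller in order than the standard deviation of the estimator. Only sums of bounded independent variables occur in this step.
2. Given the design, the losses and the cross term are quadratic polynomials in the errors. One bound on their coefficients shows that all of them are close to their conditional means.

Thus the companion paper, the triple sums and the moment calculations are all dispensed with. The two inequalities that remain are both already used in the original proof.

The second step follows the treatment of linear smoothers by Li (1987) and Andrews (1991), who used Whittle's inequality for discrete families of estimators and loss at the design points. That is the closest earlier method; see also Rice (1984) and Arlot and Bach (2009) for fixed designs. Expansions of conditional bias and variance are familiar under stronger smoothness, as in Ruppert and Wand (1994). The use of Bernstein's inequality on a grid comes from Stone (1984) and from Lemma 1 of Härdle and Marron. What is added here is that the first step, in the form of Lemma 1 below, lets the fixed-design method deliver the whole random-design theorem.

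Other approaches lead to different statements. Hall (1984) works with asymptotic expansions of integrated squared error and its cross-validatory estimate. Conn and Li (2017) give an oracle inequality in expectation for multifold cross validation with bounded responses. Avelin and Viitasaari (2022) obtain concentration of the leave-one-out criterion under stability and logarithmic Sobolev conditions.

The theorem is stated in Section 2 and reduced to two lemmas in Section 3. Sections 4–6 prove the lemmas. Section 7 contains the example, which is not needed for the theorem.

## 2. Asymptotic optimality.

Let $w$ be bounded and measurable, with compact support $S$. The conditions of Härdle and Marron, in their numbering, are as follows.

(A.1) $H_n=[\underline h,\bar h]$, where $C^{-1}n^{\delta-1/d}\le\underline h\le\bar h\le Cn^{-\delta}$ for some $C,\delta>0$.

(A.2) $K$ is Hölder continuous of some order $\xi>0$, with $\int K=1$ and $\int\|u\|^\xi|K(u)|\,du<\infty$.

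(A.3) Both $m$ and $f$ are Hölder continuous.

(A.4) $\sup_xE[|Y|^p\mid X=x]<\infty$ for every positive integer $p$.

(A.5) $\inf_Sf>0$.

(A.6) The support $T$ of $f$ is compact.

The problem is called *nondegenerate* if

$$\int\sigma^2(x)w(x)\,dx>0.\tag{2.1}$$

**THEOREM 1** (Härdle and Marron). *Assume* (A.1)–(A.6) *and* (2.1). *With probability one, $CV$ attains its minimum on $H_n$ for all large $n$, and every choice of minimizers $\hat h$ satisfies* (1.1) *for $D=d_A$, $d_I$ and $d_C$.*

The kernel may be asymmetric, take negative values and have unbounded support. Neither $w$ nor $\sigma^2$ need be continuous.

Condition (2.1) is not listed in the original statement, but the original proof depends on it. There the variance term $(nh^d)^{-1}\int\sigma^2w\int K^2$ of formula (8.5) supplies the lower bound for the risk in Lemmas 3 and 4. Some such condition is plainly required, since $Y\equiv0$ turns (1.1) into $0/0$. The next result shows that no convention about $0/0$, or about ties, would repair the omission.

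**PROPOSITION 1.** *There is a model satisfying* (A.1)–(A.6), *but not* (2.1), *in which $\inf_{H_n}d_C>0$ for all large $n$ almost surely, and* (1.1) *fails for $d_C$ however the minimizer $\hat h$ is chosen.*

## 3. Proof of Theorem 1.

Throughout, $n$ is large, and $c,C$ are positive constants that do not depend on $n$, $h$, $x$ or the data. All $o(\cdot)$ terms are uniform in $h\in H_n$ and in $x$. Put $N=nh^d$. By (A.1),

$$h+N^{-1}\le Cn^{-\delta},\qquad h^{-1}\le Cn.\tag{3.1}$$

The kernel is integrable and uniformly continuous, hence bounded. The functions $f$, $m$ and $\sigma^2$ are also bounded. After decreasing $\xi$, it may therefore be assumed that $\xi\le1$ is a Hölder exponent for each of $K$, $m$ and $f$. Almost surely the $X_i$ are distinct points of $T$, and by (A.5), $S\subset T$.

To treat the ordinary and the deleted estimators together, let $k_i$ denote either the *full* or the *punctured* weights,

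$$k_i(x)=K\Big(\frac{x-X_i}{h}\Big)\qquad\text{or}\qquad k_i(x)=K\Big(\frac{x-X_i}{h}\Big)1_{\{x\ne X_i\}}.$$

The ratio $\sum k_iY_i/\sum k_i$ is $\hat m_h$ in the first case. In the second, its value at $X_j$ is $\hat m_{h,j}(X_j)$. For either choice define

$$F(x)=N^{-1}\sum_ik_i(x),\qquad B(x)=N^{-1}\sum_ik_i(x)[m(X_i)-m(x)],$$

$$V(x)=N^{-1}\sum_ik_i(x)^2\sigma^2(X_i).$$

With $\varepsilon_i=Y_i-m(X_i)$, the estimation error $\Delta=\sum k_iY_i/\sum k_i-m$ is

$$\Delta=\beta+\sum_iW_i\varepsilon_i,\qquad\text{where }\ \beta=\frac BF,\quad W_i=\frac{k_i}{NF}.\tag{3.2}$$

Let $P_*$ and $E_*$ denote probability and expectation given the whole sequence $X_1,X_2,\dots$. Under $P_*$ the $\varepsilon_i$ are independent and centered, so

$$E_*\Delta^2=(B^2+V/N)/F^2.\tag{3.3}$$

For the full weights, the means of $B(x)$ and $V(x)$ are the bounded functions

$$b(x)=\int K(u)[m(x-hu)-m(x)]f(x-hu)\,du,\qquad v(x)=\int K(u)^2(\sigma^2f)(x-hu)\,du.$$

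The nonrandom counterpart of (3.3) on $S$, and its integral, are

$$\rho=(b^2+v/N)/f^2,\qquad R=R(h)=\int\rho\,wf.$$

By continuity of translation in $L^1$ and dominated convergence, $\int vw\to\int K^2\int\sigma^2fw$ as $h\to0$. The limit is positive by (2.1) and (A.5). Since $NR\ge c\int vw$, it follows that

$$R\ge c/N,\qquad nR\ge cn^{\delta}.\tag{3.4}$$

Let $\mu$ denote either of the measures

$$\mu_I(dx)=w(x)f(x)\,dx,\qquad\mu_A=n^{-1}\sum_jw(X_j)\,\delta_{X_j},$$

where $\delta_x$ is the unit mass at $x$. Both are carried by $S$ and have total mass at most $\sup w$. Finally, to control absolute values of the weights, put

$$A(x)=N^{-1}\sum_i\bar K\Big(\frac{x-X_i}{h}\Big),\qquad\bar K(u)=|K(u)|+|K(-u)|.$$

The first lemma involves the design alone.

**LEMMA 1.** *Assume* (A.1)–(A.6). *Almost surely, for either choice of weights and uniformly on $T\times H_n$,*

$$F=f+o(1),\qquad V=v+o(1),\qquad A\le C,\qquad B=b+o(N^{-1/2}).\tag{3.5}$$

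*If* (2.1) *also holds, then $\int\rho\,d\mu_A=(1+o(1))R$ almost surely.*

The proof is given in Section 5. By (3.5), $F\ge c$ on $S$, so the estimators are well defined there. Also

$$B^2-b^2=o(|b|N^{-1/2}+N^{-1})=o(b^2+N^{-1}).$$

Hence (3.3) gives $E_*\Delta^2=\rho+o(\rho+N^{-1})$ on $S$. Integrating and using (3.4) yields, for both choices of weights and both measures,

$$E_*\int\Delta^2d\mu=(1+o(1))R\quad\text{a.s.}\tag{3.6}$$

Write $\Delta^\circ$ for $\Delta$ with punctured weights. Since $Y_j-\hat m_{h,j}(X_j)=\varepsilon_j-\Delta^\circ(X_j)$,

$$CV(h)=s_n+\int(\Delta^\circ)^2d\mu_A-2\Gamma,\qquad\Gamma=n^{-1}\sum_jw(X_j)\varepsilon_j\Delta^\circ(X_j),\tag{3.7}$$

where $s_n=n^{-1}\sum_jw(X_j)\varepsilon_j^2$ is free of $h$. As $\Delta^\circ(X_j)$ does not involve $\varepsilon_j$, one has $E_*\Gamma=0$.

**LEMMA 2.** *Assume* (A.1)–(A.6) *and* (2.1). *Let $Q$ be $\Gamma$ or any of the integrals $\int\Delta^2d\mu$. Then $Q-E_*Q=o(R)$ almost surely, uniformly on $H_n$.*

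The proof is given in Section 6. With the full weights, $d_A=\int\Delta^2d\mu_A$, $d_I=\int\Delta^2d\mu_I$ and $d_C=E_*d_I$. By (3.6), (3.7) and Lemma 2, there is almost surely a sequence $\eta_n\to0$ such that each of

$$d_A(h),\qquad d_I(h),\qquad d_C(h),\qquad CV(h)-s_n$$

lies between $(1-\eta_n)R(h)$ and $(1+\eta_n)R(h)$ for all $h\in H_n$. Since $F\ge c$ on $S$, the function $CV$ is continuous on $H_n$ and attains its minimum. For any minimizer $\hat h$, any $h\in H_n$ and any of the three distances,

$$D(\hat h)\le\frac{1+\eta_n}{1-\eta_n}\,[CV(\hat h)-s_n]\le\frac{1+\eta_n}{1-\eta_n}\,[CV(h)-s_n]\le\Big(\frac{1+\eta_n}{1-\eta_n}\Big)^2D(h).$$

The infimum of $D(h)$ is positive by (3.4), and Theorem 1 follows. ∎

## 4. Two inequalities and a grid argument.

*Bernstein's inequality* [see Hoeffding (1963)]. If $\zeta_1,\dots,\zeta_n$ are independent and identically distributed with $|\zeta_i|\le M$, then for $t>0$,

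$$P\Big[\Big|\sum_i(\zeta_i-E\zeta_i)\Big|>t\Big]\le2\exp\Big(-\frac{t^2}{2nE\zeta_1^2+2Mt}\Big).\tag{4.1}$$

*Whittle's inequality* [Whittle (1960), Theorem 2, with its linear and quadratic cases combined]. Let $p\ge2$, and let $\varepsilon_1,\dots,\varepsilon_n$ be independent and centered with $E|\varepsilon_i|^{2p}\le M$. If $Q=a_0+\sum_ja_j\varepsilon_j+\sum_{i,j}a_{ij}\varepsilon_i\varepsilon_j$ has nonrandom coefficients, then

$$E|Q-EQ|^p\le C_{p,M}\Big(\sum_ja_j^2+\sum_{i,j}a_{ij}^2\Big)^{p/2}.\tag{4.2}$$

Uniformity is obtained in the same way in both lemmas. Let $\Theta_n$ be $H_n$ or $T\times H_n$. Call a sequence of possibly random functions $g_n$ on $\Theta_n$ *regular* if there is a constant $a$ such that, almost surely for all large $n$,

$$|g_n(\theta)|\le n^a,\qquad|g_n(\theta)-g_n(\theta')|\le n^a\|\theta-\theta'\|^\xi\qquad(\theta,\theta'\in\Theta_n).$$

If $g_n$ carries further indices, these bounds are required uniformly in them.

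**LEMMA 3.** *If $g_n$ is regular and $\sup_\theta P[|g_n(\theta)|>\eta]=O(n^{-q})$ for all $\eta,q>0$, then $\sup_\theta|g_n(\theta)|\to0$ almost surely.*

PROOF. The sets $\Theta_n$ are uniformly bounded, so they contain nets of mesh $n^{-(a+1)/\xi}$ with polynomially many points. The maximum of $|g_n|$ over the net tends to zero almost surely, by the union bound and the Borel–Cantelli lemma. For large $n$ the supremum exceeds this maximum by at most $1/n$. ∎

Regularity can be read off from the formulas. For $x,x',t\in T$ and $h,h'\in H_n$, (3.1) gives

$$\Big\|\frac{x-t}{h}-\frac{x'-t}{h'}\Big\|\le Cn^2\|(x,h)-(x',h')\|.$$

Thus $K((x-t)/h)$ and $\bar K((x-t)/h)$ are regular, uniformly in $t\in T$. So are $m(x)$, fixed powers of $N$, and polynomially bounded quantities free of $\theta$. Regularity is preserved by each of the following operations:

- multiplying two functions, or adding polynomially many;
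- integrating over a further index, against a measure of bounded mass that is free of $\theta$;
- dividing by a regular function that is at least $c/n$.

## 5. Proof of Lemma 1.

Puncturing deletes at most one bounded summand from $NF$, $NB$ and $NV$. It changes $F$, $B$ and $V$ by at most $C/N=o(N^{-1/2})$, so only the full weights need be considered. Fix $(x,h)\in T\times H_n$ and $\eta>0$.

Each of $NF$, $NV$ and $NA$ is a sum of independent, identically distributed terms with $|\zeta_i|\le C\bar K((x-X_i)/h)$. Hence $|\zeta_i|\le C$ and $nE\zeta_1^2\le CN$. By (4.1) with $t=\eta N$, each of $F$, $V$ and $A$ differs from its mean by more than $\eta$ with probability at most $2\exp(-c_\eta N)$.

The summands of $NB$ are also bounded, but they have smaller variance. Since $m$ is bounded and Hölder continuous, $[m(x-hu)-m(x)]^2\le C\|hu\|^\xi$, and so

$$nE\zeta_1^2\le CN\int K(u)^2\|hu\|^\xi\,du\le CNh^\xi.$$

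Taking $t=\eta N^{1/2}$ in (4.1) gives

$$P[N^{1/2}|B-b|>\eta]\le2\exp\Big(-\frac{c_\eta}{h^\xi+N^{-1/2}}\Big).$$

By (3.1), all these probabilities are $O(n^{-q})$ for every $q$, uniformly in $(x,h)$. The functions $F-EF$, $V-v$, $A-EA$ and $N^{1/2}(B-b)$ are regular on $T\times H_n$, so by Lemma 3 they tend to zero uniformly, almost surely. Moreover, $EA\le C$ and

$$|EF(x)-f(x)|\le\int|K(u)|\,|f(x-hu)-f(x)|\,du\le Ch^\xi.$$

This proves (3.5).

For the last assertion, take $\zeta_j=\rho(X_j)w(X_j)$. Then $0\le\zeta_j\le C$ and $E\zeta_j=R$, so $E\zeta_j^2\le CR$. By (4.1) with $t=\eta nR$,

$$P\Big[\Big|R^{-1}\int\rho\,d\mu_A-1\Big|>\eta\Big]\le2\exp(-c_\eta nR).$$

In view of (3.4), this is $O(n^{-q})$ for every $q$, and $R^{-1}\int\rho\,d\mu_A-1$ is regular on $H_n$. Another application of Lemma 3 finishes the proof. ∎

## 6. Proof of Lemma 2.

Fix a design sequence for which the conclusions of Lemma 1, and hence (3.6), hold. For $x\in S$ and every $i$,

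$$|W_i(x)|\le\frac CN,\qquad\sum_j|W_j(x)|\le C,\qquad\int|W_i|\,d\mu\le\frac Cn.\tag{6.1}$$

The first two bounds hold because $K$ is bounded, $F\ge c$ and $A\le C$. The integral in the third is at most $Ch^d/N=C/n$ for $\mu_I$, and at most $CA(X_i)/n$ for $\mu_A$.

Now $\beta^2\le E_*\Delta^2$, and $\sum_iW_i^2\le C/N$ by (6.1). Therefore (3.4) and (3.6) give

$$\int\Big(\beta^2+\sum_iW_i^2\Big)d\mu\le CR.\tag{6.2}$$

By (3.2), $Q$ has the form required in (4.2), with $a_j=2L_j\beta$ or $L_j\beta$, and $a_{ij}=L_jW_i$. Here the linear functionals $L_j$ are

$$L_jg=\int gW_j\,d\mu\quad\text{if }Q=\int\Delta^2d\mu,\qquad\quad L_jg=n^{-1}w(X_j)g(X_j)\quad\text{if }Q=\Gamma.$$

In both cases, taking $\mu=\mu_A$ in the second,

$$\sum_j(L_jg)^2\le\frac Cn\int g^2d\mu.\tag{6.3}$$

For $\Gamma$ this holds because $w$ is bounded. In the first case it is the usual Schur test: by the Cauchy–Schwarz inequality and (6.1),

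$$\sum_j\Big(\int gW_j\,d\mu\Big)^2\le\sum_j\int|W_j|\,d\mu\int g^2|W_j|\,d\mu\le\frac Cn\int g^2d\mu.$$

Apply (6.3) to $g=\beta,W_1,\dots,W_n$ and add. By (6.2),

$$\sum_ja_j^2+\sum_{i,j}a_{ij}^2\le CR/n.$$

By (A.4), the $P_*$-moments of each order of the $\varepsilon_i$ are uniformly bounded. Thus (4.2), Markov's inequality and (3.4) give, for every $p\ge2$ and $\eta>0$,

$$P_*[|Q-E_*Q|>\eta R]\le C_{p,\eta}(nR)^{-p/2}=O(n^{-\delta p/2}).$$

It remains to check that $(Q-E_*Q)/R$ is regular on $H_n$. The functions $\beta(x)$ and $W_i(x)$ are regular in $h$, uniformly in $i$ and $x\in S$, because $F\ge c$ and the indicator $1_{\{x\ne X_i\}}$ is free of $h$. The function $R$ is regular and at least $c/n$. Finally, third moments give $P_*[\max_{i\le n}|\varepsilon_i|>n]\le Cn^{-2}$, so $\max_{i\le n}|\varepsilon_i|\le n$ for all large $n$, $P_*$-almost surely.

Lemma 3, applied under $P_*$, now shows that $\sup_h|Q-E_*Q|/R\to0$ with $P_*$-probability one. Integration over the design completes the proof. ∎

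## 7. Proof of Proposition 1.

Take $d=1$, $K(u)=\frac12e^{-|u|}$, $w(x)=x1_{[0,1]}(x)$ and $H_n=[n^{-1/2},n^{-1/4}]$. Let $f$ be a compactly supported Lipschitz density equal to $\frac14$ on $[-1,1]$. Let $Y=G1_{\{X<0\}}$, where $G$ is standard normal and independent of $X$. Then $m=0$, conditions (A.1)–(A.6) hold, and $\sigma^2w=0$.

Fix a design sequence that satisfies (3.5) and has a point in $(0,1]$, as almost all do. Put

$$Z(h)=\sum_{i\le n:\,X_i<0}e^{X_i/h}Y_i,\qquad\tau(h)=E_*Z(h)^2=\sum_{i\le n:\,X_i<0}e^{2X_i/h}.$$

Under $P_*$ the process $Z$ is centered Gaussian. By (3.5), $\tau(h)=4NV(0)=(1+o(1))nh/8$. For $x\in[0,1]$ and either choice of weights,

$$\Delta(x)=\frac{e^{-x/h}Z(h)}{2NF(x)}.$$

This has two consequences. First,

$$d_C(h)=(1+o(1))\,h/(32n).\tag{7.1}$$

Second, $CV(h)$ is $Z(h)^2$ times a positive factor. Whenever $Z$ has zeros in $H_n$, they are exactly the minimizers of $CV$.

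Since $0\le E_*[Z(\underline h)Z(\bar h)]\le\tau(2\underline h)$, the correlation between $Z(\underline h)$ and $Z(\bar h)$ tends to zero. They therefore have opposite signs with probability tending to $\frac12$, and in that event $Z$ has a zero in $H_n$.

Next let $0<\eta<1$ and $J=[\underline h,(1+\eta)\underline h]$. Because $u^2e^{-u}\le1$ for $u\ge0$, one has $E_*Z'(h)^2\le h^{-2}\tau(2h)\le Cn/\underline h$ on $J$. Hence

$$E_*\int_J|Z'(h)|\,dh\le C\eta(n\underline h)^{1/2}.$$

A zero in $J$ forces $|Z(\underline h)|\le\int_J|Z'|$. By normality and Markov's inequality, the probability of such a zero is at most

$$P_*\big[|Z(\underline h)|\le(\eta n\underline h)^{1/2}\big]+P_*\Big[\int_J|Z'|>(\eta n\underline h)^{1/2}\Big]\le C\eta^{1/2}.$$

Choose $\eta$ so that this is at most $\frac18$. For every large $n$, with probability at least $\frac14$, all minimizers of $CV$ then exceed $(1+\eta)\underline h$. By Fatou's lemma this happens for infinitely many $n$ with probability at least $\frac14$. On that event (7.1) gives

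$$\limsup_{n\to\infty}\ d_C(\hat h)\Big/\inf_{h\in H_n}d_C(h)\ge1+\eta.\qquad∎$$
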